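# THE SPECTRAL GAP OF THE RANK-1 DETECTING MAP IN THE CANONICAL DECOMPOSITION OF RANDOM TALL TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lathauwer's algorithm computes the canonical decomposition of a tensor with one long mode from the kernel of a rank-1 detecting map. The accuracy of this kernel is governed by the nonzero singular values of the map. We study them, in orthonormal bases, for tensors of order $d+1$ with independent Gaussian factors in the $d$ short modes and a factor of full column rank in the long mode. The short dimensions grow faster than every power of $\log n$, where $n$ is their product, and the rank is asymptotic to $\rho n$. For every positive $\rho$ below the dimension-count threshold $(1-2^{1-d})^{1/2}$, the smallest nonzero singular value converges in probability to an explicit positive constant. The bulk follows a free compression law, but the gap can be set by outliers, which differ for real and complex tensors. In the same regime, for real tensors and to first order in Gaussian noise, we compute the mean squared error of the short factors when the diagonalization step is done by subspace fitting. It asymptotically attains the Cramér–Rao bound if the long factor has orthogonal columns.

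**Key words.** multilinear algebra, canonical decomposition, simultaneous matrix diagonalization, random matrix, spectral gap, Cramér–Rao bound

**AMS subject classifications.** 15A18, 15A69, 60B20

## 1. Introduction.

The canonical decomposition writes a tensor as a minimal sum of rank-1 terms. When one dimension is at least the rank, the terms can often be found by linear algebra [11]. The central step is the computation of a kernel. Much work has gone into deciding when this kernel has the right dimension. In this paper we ask what the rest of the spectrum looks like, and how much accuracy is lost by going through the kernel.

Section 1.1 contains the definitions. Section 1.2 recalls the algorithm and earlier work. Section 1.3 describes the results.

### 1.1. Basic definitions.

Let $\mathbb F=\mathbb R$ or $\mathbb C$, let $d\ge2$, and put $H=\mathbb F^{I_1}\otimes\cdots\otimes\mathbb F^{I_d}$ and $n=I_1\cdots I_d$. We store an $(I_1\times\cdots\times I_d\times J)$-tensor as the $(n\times J)$ matrix

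$$\mathbf T=\sum_{r=1}^R x_rC_r^T=\mathbf X\mathbf C^T,\qquad x_r=a_r^1\otimes\cdots\otimes a_r^d,\qquad |a_r^k|=1 .$$

We assume that $\mathbf C$ has full column rank. Then the column space $L$ of $\mathbf T$ is spanned by the $x_r$. Let $P$ be the orthogonal projection onto $L$.

On $H\otimes H$, let $F_k$ exchange the two copies of mode $k$. The product $F=F_1\cdots F_d$ is the identity on the symmetric square $\mathrm{Sym}^2H$. On that space the $F_k$ generate an abelian group $\Gamma$ of order $m=2^{d-1}$.

**Definition 1.1.** A *detector* is a real linear combination $D=\sum_{\gamma\in\Gamma}d_\gamma\gamma$ such that $\delta_\chi=\sum_\gamma d_\gamma\chi(\gamma)$ is zero for the trivial character $\chi$ of $\Gamma$ and positive for the other characters. We put

$$g(z)=\frac1m\sum_\chi\frac1{\delta_\chi+z},\qquad z>0 .$$

**Definition 1.2.** The *detecting map* is the restriction of $D^{1/2}$ to $\mathrm{Sym}^2L$. Its singular values are $\sigma_1\le\sigma_2\le\cdots$. The *gap* is $\sigma_{R+1}$.

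The vectors $x_r\otimes x_r$ are fixed by $\Gamma$. Hence $\sigma_1=\cdots=\sigma_R=0$ when the $x_r$ are independent.

*Example* 1. Let $E_1,\dots,E_R$ be an orthonormal basis of $L$, and let $v=\sum m_{rs}E_r\otimes E_s$ with $m_{rs}=m_{sr}$. For $d=2$, the map $\Phi$ of [11, Theorem 2.1] satisfies

$$\Big|\sum m_{rs}\Phi(E_r,E_s)\Big|^2=16\langle v,Dv\rangle,\qquad D=\tfrac12(1-F_1).$$

For $d=3$, the map $\Psi$ of [11, Theorem 3.1] satisfies the same identity with $D=\frac12(1-F_1)+\frac12(1-F_2)$.

### 1.2. The rank-1 detecting map.

The algorithm of [11], which builds on Cardoso's work [8], has four stages. It computes $L$, then the kernel of the detecting map. It finds the $x_r$ from this kernel by simultaneous diagonalization. Finally it factors each $x_r$. The algorithm is exact when $\sigma_{R+1}>0$, a uniqueness condition that also appears in [13].

Generic bounds on $R$ were stated in [11]. Johnston, Lovitz, and Vijayaraghavan [14] found an error in the underlying genericity argument and proved, for $d=2$, the bound $R\le(I_1-1)(I_2-1)/4$. Dastidar, Weicht, and Wein [10] reached $(1/2-o(1))n$ and conjectured that the threshold is $(1/\sqrt2+o(1))n$. These results do not bound the gap from below.

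Inverse polynomial lower bounds are known in smoothed models, for symmetric variants [6, 17] and for subspaces without planted terms [7]. Hopkins, Schramm, and Shi [12] give simulations supporting dimension-free conditioning of a related matrix. A first-order error analysis of another method based on simultaneous diagonalization is given in [9]. Methods based on a single pencil can lose an unbounded amount of accuracy [5]. In contrast, the experiments in [11] found that least-squares refinement gained little or nothing. We know of no earlier determination of the gap, or of the statistical efficiency of the algorithm, when $R$ is proportional to $n$.

### 1.3. This paper.

We fix $d$ and $D$, put $I=\min(I_1,\dots,I_d)$, and assume the following throughout.

**(A)** The $a_r^k$ are independent and uniform on the unit spheres of $\mathbb F^{I_k}$. Moreover $n\to\infty$, $R/n\to\rho\in(0,1)$, and $(\log n)^c/I\to0$ for every $c$.

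This covers standard Gaussian factors, since their norms can be moved into $\mathbf C$. Put $q=\rho^2$ and

$$\mu=\begin{cases}\rho,&\mathbb F=\mathbb C,\\ \rho\big(1-\rho+\rho^2+(1-\rho)\sqrt{1+\rho^2}\big),&\mathbb F=\mathbb R.\end{cases}\tag{1.1}$$

We have $\rho\le\mu\le\rho(2-\rho)<1$. Our main result, Theorem 3.1, is that for $q<1-1/m$,

$$\sigma_{R+1}^2\longrightarrow\lambda_*:=\max\Big\{\frac{1-q}{g(z)}-z\ :\ z>0,\ zg(z)\ge1-\frac q\mu\Big\}>0\tag{1.2}$$

in probability. The threshold is optimal. Indeed, the rank of $D$ on $\mathrm{Sym}^2H$ is $(1-1/m+o(1))n^2/2$, so the gap is eventually zero if $q>1-1/m$.

Section 2 replaces the random matrices by operators that obey exact algebraic relations. Section 3 derives (1.2) and the bulk law. Section 4 gives closed forms for third- and fourth-order tensors. Section 5 treats noise.

Some ingredients are known. Bounding a random matrix through its creation and annihilation parts is developed in [3]. The first formula in (2.7) is the usual Fock model of a free Poisson variable [19]. The upper bound in Lemma 2.2 goes back to [1]. The unconstrained form of (1.2) is the edge of a free compression, as occurs for uniformly random subspaces [2, 4, 21]. The space $\mathrm{Sym}^2L$ is far from uniformly random, and the constraint in (1.2) records the difference.

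*Notation.* We write $|\cdot|$ for the Euclidean norm and $\|f\|^2=\mathbb E|f|^2$ for a random vector $f$. For operators, $\|\cdot\|$ is the operator norm, $1$ is the identity, and $\operatorname{ran}$ is the range. The letter $c$ denotes positive constants independent of $n$. "With high probability" means with probability tending to one.

## 2. A limiting operator model.

### 2.1. Random vectors of low degree.

A *polynomial* is a vector-valued polynomial in the real and imaginary parts of the entries of the $a_r^k$. Let $\mathbb E_r$ average over $a_r^1,\dots,a_r^d$, and put $\Delta_r=1-\mathbb E_r$. These are commuting orthogonal projections that do not raise the degree. When the degrees involved are at most $p\ge1$, we write $\eta$ for any quantity that is $O(p^cI^{-1/2})$. By (A), $\eta\to0$ if $p$ is a power of $\log n$.

We use the logarithmic Sobolev inequality $\operatorname{Ent}(h^2)\le(2/\ell)\,\mathbb E|\nabla h|^2$ on the sphere $S^\ell$ [18], and its extension to products [16]. It implies that a 1-Lipschitz function $\varphi$ of all the factor vectors satisfies

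$$\Pr(|\varphi-\mathbb E\varphi|>s)\le2e^{-cIs^2}.\tag{2.1}$$

**Lemma 2.1.** *Let $f$ and $f_1,\dots,f_R$ be polynomials of degree at most $p$.*

(i) *We have $\sum_r\|\Delta_rf\|^2\le p\|f\|^2$ and $\|\sum_r\Delta_rf_r\|^2\le p\sum_r\|f_r\|^2$. The same holds for the family $\Delta_r\Delta_s$, $r\ne s$, with $p^2$ in place of $p$.*

(ii) *For $r\ne s$ we have $\|\langle a_r^k,a_s^k\rangle f\|\le\eta\|f\|$.*

(iii) *If an event $B$ has probability $O(e^{-cI})$, then $\|1_Bf\|\le\eta\|f\|$.*

*Proof.* Expand in products of spherical harmonics. Each product is fixed by at most $p$ of the $\Delta_r$ and is annihilated by the others. With the Cauchy–Schwarz inequality, this gives (i).

A harmonic of degree $j$ on $S^\ell$ has Laplace eigenvalue $j(j+\ell-1)\le\ell j^2$. Hence $\operatorname{Ent}(|f|^2)\le2p^2\|f\|^2$. The entropy inequality then gives $\mathbb E\,\psi|f|^2\le(2p^2+\log2)\|f\|^2$ whenever $\mathbb Ee^\psi\le2$. Take $\psi=cI|\langle a_r^k,a_s^k\rangle|^2$ for (ii), and $\psi=1_B\log(1/\Pr B)$ for (iii). □

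We pass from polynomials to norms as follows. Let $M$ be a Hermitian matrix of size at most $n^2$ whose entries are polynomials of bounded degree. Suppose that $\|Mf\|\le b\|f\|$ whenever $\deg f\le(\log n)^3$. With $\ell=\lceil\log^2n\rceil$ and the standard basis vectors $e_j$, we get for large $n$

$$\mathbb E\|M\|^{2\ell}\le\sum_j\|M^\ell e_j\|^2\le n^2b^{2\ell}.\tag{2.2}$$

By Markov's inequality, $\|M\|\le(1+o(1))b$ with high probability.

**Lemma 2.2.** *Fix $\varepsilon>0$. Outside an event of probability $O(e^{-cI})$, the singular values of $\mathbf X$ lie in $[1-\sqrt\rho-\varepsilon,\,1+\sqrt\rho+\varepsilon]$.*

*Proof.* We first show that polynomials $f_r$ satisfy

$$\Big\|\sum_r\Delta_r(x_r\otimes f_r)\Big\|^2=(1+O(\eta))\sum_r\|f_r\|^2.\tag{2.3}$$

The entries of $\sqrt n\,x_r$ are orthonormal random variables, so Bessel's inequality gives $\|\mathbb E_r(x_r\otimes f_r)\|^2\le\|f_r\|^2/n$. This handles the diagonal terms. The term with $r\ne s$ equals $\langle x_r\otimes\Delta_sf_r,\,x_s\otimes\Delta_rf_s\rangle$. By Lemma 2.1(ii), its modulus is at most $\eta\|\Delta_sf_r\|\|\Delta_rf_s\|$. Summing with Lemma 2.1(i) proves (2.3).

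For $f=(f_r)$ with scalar entries, Bessel's inequality also gives $\|\sum_r\mathbb E_r(x_rf_r)\|\le\sqrt{R/n}\,\|f\|$. Thus $\|\mathbf Xf\|/\|f\|$ is within $\sqrt\rho+o(1)$ of $1$ in degree at most $(\log n)^4$. There the quadratic form of $M=\mathbf X^*\mathbf X-(1+\rho)$ is bounded by $2\sqrt\rho+o(1)$. Polarization and (2.2) give the claim with high probability. The singular values of $\mathbf X$ are $\sqrt d$-Lipschitz, so (2.1) gives the stated probability. □

Fix $\varepsilon<1-\sqrt\rho$, and let $\mathcal G$ be the event on which these bounds hold. On $H\otimes H$ put

$$S_1=\mathbf X\mathbf X^*\otimes1,\qquad S_2=1\otimes\mathbf X\mathbf X^*,\qquad S=\sum_r(x_r\otimes x_r)(x_r\otimes x_r)^* .$$

Let $P_1=P\otimes1$, $P_2=1\otimes P$, and $K$ be the projections onto their ranges. The Gram matrix of the $x_r\otimes x_r$ is the entrywise square of $\mathbf X^*\mathbf X$. By Schur's product theorem, its eigenvalues lie between the extreme eigenvalues of $\mathbf X^*\mathbf X$. So on $\mathcal G$ we have $P_i=h(S_i)$ and $K=h(S)$, where $h(s)=\min(1,s/c)$. These projections are Lipschitz on $\mathcal G$ in operator norm, uniformly in $n$.

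### 2.2. The relations.

Fix a free ultrafilter on the sequence in (A). Consider $L^2$-bounded sequences of random vectors in $H\otimes H$, with inner product $\lim\mathbb E\langle f,f'\rangle$ along the ultrafilter, modulo null sequences. In this Hilbert space, let $\mathcal H$ be the closure of the sequences of polynomials of degree $(\log n)^{O(1)}$. The limits that we obtain will not depend on the ultrafilter, and so will be ordinary limits.

Call an operator *negligible* if its norm on polynomials of degree at most $p$ is at most $\eta$. Such an operator is zero on $\mathcal H$. We write $\approx$ for equality up to a negligible operator.

The space $H\otimes H$ has $2d$ *legs* $(i,k)$, where $i\in\{1,2\}$ is the copy and $k$ is the mode. For a nonempty set $A$ of legs, let $\pi_r^A$ act as $a_r^ka_r^{k*}$ on each leg $(i,k)\in A$ and as the identity elsewhere. Write $\pi_r^i$ when $A$ is all of copy $i$. Define

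$$\Lambda_A=\sum_r\Delta_r\pi_r^A\Delta_r,\qquad Y_i=\sqrt{n/R}\,\sum_r\Delta_r\pi_r^i\,\mathbb E_r .$$

We denote $\Lambda_A$ by $\Pi_i$ when $A$ is copy $i$, by $N_k$ when $A=\{(1,k),(2,k)\}$, and by $\Lambda$ when $A$ contains all legs.

For $\mathbb F=\mathbb R$, let $\Omega_k$ project the two legs of mode $k$ onto $\omega_k=I_k^{-1/2}\sum_je_j\otimes e_j$. For $\mathbb F=\mathbb C$, put $\Omega_k=0$. Let $\Omega=\Omega_1\cdots\Omega_d$.

**Lemma 2.3.** *On $\mathcal H$, the $\Lambda_A$ and $\Omega_k$ are commuting orthogonal projections. We have $\Omega_k\Lambda_A=0$ if $A$ contains a leg of mode $k$. Moreover, for $\{i,j\}=\{1,2\}$,*

$$\Lambda_A\Lambda_B=\Lambda_{A\cup B}\quad\text{if }A\cap B\neq\emptyset,\tag{2.4}$$

$$Y_i^*Y_i=1,\qquad\Pi_iY_i=Y_i,\qquad N_kY_i=Y_i\Omega_k,\tag{2.5}$$

$$Y_iY_j=Y_jY_i,\qquad Y_j^*Y_i=Y_iY_j^*+\Omega,\qquad\Pi_jY_i=Y_i(\Pi_j+\Omega),\tag{2.6}$$

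$$S_i=\Pi_i+\sqrt\rho\,(Y_i+Y_i^*)+\rho,\qquad S=\Lambda+\sqrt\rho\,(Y_1\Omega+\Omega Y_1^*)+\rho\,\Omega .\tag{2.7}$$

*Proof.* All sums below are estimated with Lemma 2.1(i).

*Products of the $\Lambda_A$.* We have

$$\Lambda_A\Lambda_B=\sum_r\Delta_r\pi_r^A(1-\mathbb E_r)\pi_r^B\Delta_r+\sum_{r\ne s}\Delta_r\Delta_s\pi_r^A\pi_s^B\Delta_r\Delta_s .$$

Since $\|\pi_r^A\mathbb E_r\|^2=\|\mathbb E\pi_r^A\|\le1/I$, the first sum is $\approx\Lambda_{A\cup B}$. If $A$ and $B$ are disjoint, the second sum is symmetric in $A$ and $B$. If they share a leg, Lemma 2.1(ii) gives

$$\|\pi_r^A\pi_s^Bf\|\le\eta\|\pi_s^Bf\|,\qquad r\ne s,\tag{2.8}$$

and the second sum is negligible. In particular $\Lambda_A^2\approx\Lambda_A$, so the symmetric operator $\Lambda_A$ is bounded on $\mathcal H$ and is a projection there. If $A$ contains a leg of mode $k$, then $\|\Omega_k\pi_r^A\|\le I^{-1/2}$. Otherwise $\Omega_k$ commutes with $\pi_r^A$. This proves the assertions up to (2.4).

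*Isometry.* Apply (2.3) with $f_r$ the contraction of $\mathbb E_rf$ with $x_r$ in copy $i$. Then $\sum_r\|f_r\|^2=n^{-1}\sum_r\|\mathbb E_rf\|^2=n^{-1}(R-O(p))\|f\|^2$. Hence $Y_i^*Y_i=1$.

*The products $\Lambda_AY_i$.* For $a=a_r^k$, the mean of $aa^*\otimes aa^*$ is

$$\frac{1+F_k+I_k\Omega_k}{I_k(I_k+2)}\quad(\mathbb F=\mathbb R),\qquad\frac{1+F_k}{I_k(I_k+1)}\quad(\mathbb F=\mathbb C).$$

Let $\Omega'$ be the product of the $\Omega_k$ with $(j,k)\in A$, the empty product being $1$. Then

$$n\,\mathbb E(\pi_r^A\pi_r^i)=\Omega'+O(1/I),\qquad\pi_r^A\pi_r^i\,\Omega'=\pi_r^i\,\Omega'.\tag{2.9}$$

The second identity holds because $(aa^T\otimes aa^T)\omega_k=(aa^T\otimes1)\omega_k$ for real $a$. Now

$$\sqrt{R/n}\,\Lambda_AY_i=\sum_r\Delta_r\pi_r^A(\pi_r^i-n^{-1})\mathbb E_r+\sum_{r\ne s}\Delta_r\Delta_s\pi_r^A\pi_s^i\,\mathbb E_s\Delta_r .$$

The contribution of $n^{-1}$ is negligible. By (2.9), $\|\pi_r^A\pi_r^i(1-\Omega')\mathbb E_r\|^2=O(1/(nI))$. So the first sum is $\approx\sqrt{R/n}\,Y_i\Omega'$. If $A$ meets copy $i$, the second sum is negligible, by (2.8) and $\|\pi_s^i\mathbb E_s\|^2=1/n$. If not, it equals $\sqrt{R/n}\,Y_i\Lambda_A$, because $\mathbb E_r\Delta_r=0$. This gives the formulas for $\Pi_iY_i$, $N_kY_i$, and $\Pi_jY_i$.

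*The remaining identities.* In the first two relations of (2.6), terms with different indices $r\ne s$ commute exactly. The terms with $r=s$ vanish in $Y_iY_j$, and they have a negligible sum in $Y_iY_j^*$. In $Y_j^*Y_i$ they sum to

$$\frac nR\big(\mathbb E(\pi_1^1\pi_1^2)-n^{-2}\big)\sum_r\mathbb E_r\approx\Omega .$$

For (2.7), insert $1=\Delta_r+\mathbb E_r$ on both sides of each term of $S_i=\sum\pi_r^i$ and $S=\sum\pi_r^1\pi_r^2$, and use (2.9) in the same way. □

By Lemma 2.1(iii), vectors of $\mathcal H$ have no mass outside $\mathcal G$. Approximate $h$ uniformly by polynomials. It follows that multiplication by $P_i$ and by $K$ preserves $\mathcal H$, and that $P_i=h(S_i)$ and $K=h(S)$ there. In particular $\ker P_i=\ker S_i$ and $\ker K=\ker S$.

By (2.5) and (2.7), $S_i=B^*B$ with $B=\Pi_i(1+\sqrt\rho\,Y_i)$. Therefore $\ker P_i=(1+\sqrt\rho\,Y_i)^{-1}\ker\Pi_i$. The spaces $Y_i^a\ker\Pi_i$, $a\geq0$, are mutually orthogonal, so

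$$1-P_i=(1-\rho)\sum_{a,b\ge0}(-\sqrt\rho)^{a+b}\,Y_i^a(1-\Pi_i)Y_i^{*b}.\tag{2.10}$$

**Lemma 2.4.** *Let $M$ be a fixed noncommutative polynomial in $P_1,P_2,K,F_1,\dots,F_d$. Along the ultrafilter, the norm of the random matrix $M$ converges in probability to its norm $\|M\|_{\mathcal H}$ on $\mathcal H$.*

*Proof.* Passing to $M^*M$, we may assume that $M$ is Hermitian. Replace $h$ by a polynomial approximation. This gives a Hermitian polynomial matrix $M'$ within $\varepsilon$ of $M$, both on $\mathcal G$ and on $\mathcal H$. Unit polynomials of degree at most $(\log n)^3$ that maximize $\|M'f\|$ define a vector of $\mathcal H$. So (2.2) applies with $\lim b\le\|M'\|_{\mathcal H}$, and gives the upper bound.

For the lower bound, extend $\|M\|$ from $\mathcal G$ to a Lipschitz function. By (2.1), there are numbers $b_n$ with $\Pr(|\,\|M\|-b_n|>\varepsilon)=O(e^{-cI})$ for each $\varepsilon>0$. Lemma 2.1(iii) then gives $\|M\|_{\mathcal H}\le\lim b_n$. □

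### 2.3. Three subspaces.

Put $Q=P_1P_2-K$. This is the projection onto the part of $L\otimes L$ orthogonal to all $x_r\otimes x_r$. Define three projections with sum $1$:

$$N=1-\prod_k(1-N_k-\Omega_k),\qquad Z=(1-N)(1-\Pi_1)(1-\Pi_2),\qquad V=1-N-Z .$$

Informally, $N$ says that the two copies are tied together in some mode. The projection $V$ says that they are not tied and that at least one copy is a term $x_r$. A partial exchange breaks such a term, so it moves $V$ off itself. This is the source of the gap.

All four projections commute with $F$. Let $\mathcal H_s$ be the subspace fixed by $F$, on which $\Gamma$ acts.

We also need a special family of vectors. Obtain $\tau$ from $x_1$ by replacing one factor $a_1^k$ by a deterministic unit vector. We call $w=(x_1\otimes\tau+\tau\otimes x_1)/\sqrt2\in\mathcal H_s$ a *tangent vector*. It is fixed by $\Gamma$.

**Lemma 2.5.**

(i) *On $\mathcal H_s$, the projection $N$ commutes with $\Gamma$. The spaces $\gamma\operatorname{ran}V$, $\gamma\in\Gamma$, are mutually orthogonal, and those with $\gamma\ne1$ lie in $\operatorname{ran}Z$.*

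(ii) *We have $ZQZ=qZ$, $ZQN=0$, $NQN\le\mu N$, and $KZ=0$.*

(iii) *A tangent vector $w$ is a unit vector in $\operatorname{ran}N$, with $NQw=\rho w$ and $Kw=0$.*

(iv) *There is a $\Gamma$-invariant unit vector $w\in\mathcal H_s\cap\operatorname{ran}N$ with $NQw=\mu w$.*

*Proof.* (i) Each $N_k$ and $\Omega_k$ commutes with every exchange. If $\gamma\ne1$, then $\gamma\Pi_i\gamma=\Lambda_A$ for a set $A$ that meets both copies. By (2.4), $\Pi_1\Lambda_A$ and $\Pi_2\Lambda_A$ are each dominated by some $N_k$. Hence $V\gamma V\gamma=0$, and (i) follows.

(ii) Put $O=1-\prod_k(1-\Omega_k)$. Lemma 2.3 gives

$$O\le N,\qquad O\Pi_i=0,\qquad OY_i=0,\qquad NY_i=Y_iO,\qquad\Lambda=\Pi_1\Pi_2N.\tag{2.11}$$

We split $\mathcal H$ into three subspaces that reduce $Y_i$, $\Pi_i$, $N$, $O$, and $\Omega$, and hence also $Q$, $K$, and $Z$. The first two are zero in the complex case. In $\ell^2$ with basis $e_0,e_1,\dots$, put

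$$\kappa=\sqrt{1-\rho}\,\sum_{a\ge0}(-\sqrt\rho)^ae_a,\qquad P_0=1-\kappa\kappa^* .$$

*First subspace.* If $w\in\operatorname{ran}\Omega$, then $Y_i^*w=0$, and (2.6) gives $\langle Y_1w,Y_2w\rangle=\|w\|^2$. So $Y_1w=Y_2w$. The space

$$\mathcal H_1=\bigoplus_{a\ge0}Y_1^a\operatorname{ran}\Omega\cong\ell^2\otimes\operatorname{ran}\Omega$$

is therefore reducing, and both $Y_i$ act on it as the shift. Here $\Pi_1=\Pi_2=1-e_0e_0^*$ and $P_1=P_2=P_0$. The projection $N$ corresponds to the span of $e_0,e_1$, and $Z=0$. By (2.7), $K$ projects onto $\sqrt\rho\,e_0+e_1$. The remaining unit direction in $\operatorname{ran}N$ is $(e_0-\sqrt\rho\,e_1)/\sqrt{1+\rho}$. Its squared overlap with $\kappa$ is $1-\rho^2$. Thus $NQN\le\rho^2N$ on $\mathcal H_1$.

On $\mathcal H_1^\perp$ we have $\Omega=0$. There $K=\Lambda$, and $Y_1,Y_1^*,\Pi_1$ commute with $Y_2,Y_2^*,\Pi_2$.

*Second subspace.* The range of $O-\Omega$ lies in $\mathcal H_1^\perp$. It generates the reducing subspace

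$$\mathcal H_2=\bigoplus_{a,b\ge0}Y_1^aY_2^b\operatorname{ran}(O-\Omega)\cong\ell^2\otimes\ell^2\otimes\operatorname{ran}(O-\Omega).$$

By (2.11), $N$ corresponds to the span of $e_0\otimes e_0$, $e_1\otimes e_0$, and $e_0\otimes e_1$. Hence $Z=K=0$ and $Q=P_0\otimes P_0$. The vector $e_1\otimes e_0-e_0\otimes e_1$ is an eigenvector of $NQN$ with eigenvalue $\rho^2$. In the basis $e_0\otimes e_0$, $(e_1\otimes e_0+e_0\otimes e_1)/\sqrt2$, the rest of $NQN$ is

$$\rho\begin{pmatrix}\rho&\sqrt{2\rho}\,(1-\rho)\\ \sqrt{2\rho}\,(1-\rho)&2-3\rho+2\rho^2\end{pmatrix}.\tag{2.12}$$

This matrix has trace $2\rho(1-\rho+\rho^2)$ and determinant $\rho^4$. Its larger eigenvalue is the real-case value of $\mu$ in (1.1).

*Third subspace.* On $\mathcal H_3=(\mathcal H_1\oplus\mathcal H_2)^\perp$ we have $O=0$, so $NY_i=0$. The ranges of $N$ and $Z$ thus lie in $\ker Y_1^*\cap\ker Y_2^*$. By (2.10), the compression of $Q$ to this space is

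$$\big(\Pi_1+\rho(1-\Pi_1)\big)\big(\Pi_2+\rho(1-\Pi_2)\big)-\Pi_1\Pi_2N.\tag{2.13}$$

This operator commutes with $N$ and $Z$. It equals $q$ on $\operatorname{ran}Z$, and its eigenvalues on $\operatorname{ran}N$ belong to $\{0,\rho,\rho^2\}$. Also $KZ=\Lambda Z=0$. This proves (ii).

(iii) The vector $f=x_1\otimes\tau$ depends only on the first term, so $\Delta_rf=0$ for $r\ne1$. Also $\|\mathbb E_1f\|\le n^{-1/2}$. From the definitions we get, in $\mathcal H$,

$$\Pi_1f=f,\qquad\Pi_2f=0,\qquad N_lf=f\ \ (l\ne k),\qquad Y_i^*f=0 .$$

Then $Of=0$, so $f\in\mathcal H_3$. The same holds for $Ff$ with the copies exchanged. Now use (2.13).

(iv) In the complex case use (iii). In the real case put $w_0=(e\otimes e)\otimes\omega_2\otimes\cdots\otimes\omega_d$, where $e$ is a deterministic unit vector in mode 1. Then $w_0\in\operatorname{ran}(O-\Omega)$. For $k\ge2$, (2.5) shows that $Y_iw_0\in\operatorname{ran}N_k$, and this range is fixed by $F_k$. So $w_0$ and $(Y_1+Y_2)w_0$ are fixed by $F_2,\dots,F_d$ and by $F$. Take the combination given by the top eigenvector of (2.12). □

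From now on we work in $\mathcal H_s$. Since $Q$ is a projection, part (ii) gives an isometry $U:\operatorname{ran}Z\to\operatorname{ran}V$ such that

$$Qf=qf+\sqrt{q(1-q)}\,Uf,\qquad f\in\operatorname{ran}Z.\tag{2.14}$$

Likewise, for $w$ as in (iii) or (iv), with $\alpha=\rho$ or $\alpha=\mu$ respectively,

$$Qw=\alpha w+\sqrt{\alpha(1-\alpha)}\,u_0\tag{2.15}$$

for a unit vector $u_0\in\operatorname{ran}V$. Because $\langle Qw,Qf\rangle=0$ for $f\in\operatorname{ran}Z$, we have $u_0\perp\operatorname{ran}U$.

## 3. The spectrum.

### 3.1. The gap.

**Theorem 3.1.** *Assume* (A) *and $\rho^2<1-1/m$. For every detector $D$, the number $\lambda_*$ in* (1.2) *is positive, and $\sigma_{R+1}^2\to\lambda_*$ in probability.*

*Proof.* Put $\varphi(z)=(1-q)/g(z)-z$. The function $zg(z)$ increases from $1/m$ to $1$, and $\varphi(z)>0$ exactly when $zg(z)<1-q$. Both $1/m$ and $1-q/\mu$ are less than $1-q$, so $\varphi$ is positive at some admissible $z$. Moreover $\varphi(0+)=0$ and $\varphi(\infty)=-\infty$. The maximum in (1.2) is therefore positive and attained.

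Apply Lemma 2.4 to $\frac12(1+F)Q(\|D\|-D)Q$. It remains to show that

$$\inf\{\langle v,Dv\rangle:\ v\in\mathcal H_s,\ Qv=v,\ \|v\|=1\}=\lambda_* .$$

*Lower bound.* Take such a $v$ and put $t=\|Nv\|^2$. By Lemma 2.5(ii), $QZQ/q$ and $QNQ/\mu$ are positive contractions with orthogonal ranges. Hence $\|Zv\|^2/q+t/\mu\le1$, which means

$$\|Vv\|^2\ge1-q-t(1-q/\mu).$$

The operator $(D+z)^{-1}$ is a linear combination of elements of $\Gamma$, in which the identity has coefficient $g(z)$. By Lemma 2.5(i), $V(D+z)^{-1}V=g(z)V$, and so $D+z\ge V/g(z)$. We apply this to $(1-N)v$. Since $D\ge0$ commutes with $N$,

$$\langle v,Dv\rangle\ge\frac{\|Vv\|^2}{g(z)}-z(1-t)\ge\varphi(z)+t\Big(z-\frac{1-q/\mu}{g(z)}\Big).\tag{3.1}$$

The last term is nonnegative for admissible $z$. Thus $\langle v,Dv\rangle\ge\lambda_*$.

*Construction of test vectors.* Let $\Gamma$ act on $\mathbb R^\Gamma$ by translation. For $y\in\mathbb R^\Gamma$, write $y_1$ for the coordinate at the identity and $y'$ for the other coordinates. Suppose that $y_1>0$, $t>0$, and

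$$|y|^2+t=1,\qquad|y'|^2/q+t/\mu=1.\tag{3.2}$$

We construct a unit vector $v\in\operatorname{ran}Q$ with $\langle v,Dv\rangle=\langle y,Dy\rangle$.

Take $w$ from Lemma 2.5(iv) and $u_0$ from (2.15). The operator $B=\sum_{\gamma\ne1}y_\gamma\gamma$ maps $\operatorname{ran}V$ into $\operatorname{ran}Z$ and multiplies norms by $|y'|$. By (3.2),

$$y_1^2=\frac{t(1-\mu)}\mu+\frac{1-q}q|y'|^2 .$$

The contraction principle therefore gives a solution $u\in\operatorname{ran}V$ of

$$y_1u=\sqrt{t(1-\mu)/\mu}\;u_0+\sqrt{(1-q)/q}\;UBu .$$

The two terms on the right are orthogonal, so taking norms yields $\|u\|=1$. By (2.14) and (2.15),

$$v:=\sqrt t\,w+\sum_{\gamma}y_\gamma\gamma u=Q\big(\sqrt t\,w/\mu+Bu/q\big).$$

The vectors $w$ and $\gamma u$, $\gamma\in\Gamma$, are orthonormal, and $Dw=0$. So $v$ has the required properties.

*Upper bound.* Let $z$ attain the maximum in (1.2). Let $y$ be a positive multiple of $(D+z)^{-1}e$, where $e\in\mathbb R^\Gamma$ is the basis vector at the identity. Then

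$$\langle y,(D+z)y\rangle=\frac{y_1^2}{g(z)},\qquad\theta:=\frac{y_1^2}{|y|^2}=-\frac{g(z)^2}{g'(z)},\qquad\varphi'(z)=\frac{1-q}\theta-1 .$$

The admissible set is a half-line, so $\varphi'(z)\le0$, with equality unless the constraint is active. Thus $\theta\ge1-q$. Put

$$t=\frac{\theta-1+q}{\theta-1+q/\mu}\in[0,1),$$

and scale $y$ so that $|y|^2=1-t$. Then (3.2) holds, and $\langle y,Dy\rangle$ equals the right-hand side of (3.1). Either $t=0$ or the constraint is active, so this value is $\lambda_*$.

If $t>0$, the construction finishes the proof. If $t=0$, increase $y_1$ slightly, define $\theta$ and $t>0$ by the same formulas, rescale, and pass to the limit. □

### 3.2. The bulk.

Let $\nu$ be the uniform distribution on the $m$ numbers $\delta_\chi$. Its *free compression* by $q$ is defined as follows [19]. Take a variable $b$ with law $\nu$ and a projection $p$ of trace $q$ that is free from $b$. The compression is the law of $pbp$ on the range of $p$, with the trace divided by $q$.

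**Theorem 3.2.** *Assume* (A). *The empirical distribution of the $\sigma_j^2$ converges weakly, in probability, to the free compression of $\nu$ by $\rho^2$.*

*Proof.* Let $w=(e_\alpha\otimes e_\beta+e_\beta\otimes e_\alpha)/\sqrt2$, where the multi-indices $\alpha,\beta$ differ in every position. The vectors $\gamma w$ are orthonormal. They are deterministic and are annihilated by every $\Omega_k$, so they lie in $\operatorname{ran}Z$.

By (2.14), $Q-q$ maps $\operatorname{ran}Z$ into $\operatorname{ran}V$. Each $\gamma\ne1$ maps $\operatorname{ran}V$ back into $\operatorname{ran}Z$. Consequently

$$\langle w,\gamma_0(Q-q)\gamma_1(Q-q)\cdots(Q-q)\gamma_jw\rangle=0$$

whenever $j\ge1$ and $\gamma_1,\dots,\gamma_{j-1}\ne1$. This says that $Q$ is free from $\Gamma$ in the state given by $w$. In this state $D$ has law $\nu$ and $Q$ has mean $q$.

The argument applies to every sequence of choices of $w$. These vectors form a fraction $1-o(1)$ of an orthonormal basis of $\mathrm{Sym}^2H$. So the expected normalized traces of the powers of $QDQ$ converge to the free moments. The traces are bounded and Lipschitz on $\mathcal G$, so they converge in probability by (2.1). Finally, $QDQ=P_1P_2DP_1P_2$ and $\dim\mathrm{Sym}^2L/\dim\mathrm{Sym}^2H\to q$. □

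## 4. The third- and fourth-order cases.

Suppose first that $D$ is the projection $1-m^{-1}\sum_\gamma\gamma$. Put $\beta=1-1/m$ and assume $q<\beta$. With $s=1-zg(z)=\beta/(1+z)$, formula (1.2) becomes

$$\lambda_*=\max\Big\{1-\frac{\beta q}s-\frac{(1-\beta)(1-q)}{1-s}\ :\ 0<s<\beta,\ s\le\frac q\mu\Big\}.$$

The function is strictly concave. Its unconstrained maximum occurs where $q/s=q+\sqrt{q(1-q)/(m-1)}$. Therefore

$$\lambda_*=\begin{cases}\big(\sqrt{\beta(1-q)}-\sqrt{(1-\beta)q}\big)^2,&\mu\le q+\sqrt{q(1-q)/(m-1)},\\[4pt] \dfrac{(1-\mu)(\beta\mu-q)}{\mu-q},&\text{otherwise.}\end{cases}\tag{4.1}$$

The first expression is the lower edge of the law of two free projections [2, 19, 21], and hence of the bulk. In the second case the gap lies strictly below that edge.

### 4.1. The third-order case.

Let $\rho_*\approx0.459$ be the solution in $(0,1)$ of

$$(1-\rho)\big(1-\rho+\sqrt{1+\rho^2}\big)^2=1+\rho .$$

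It is unique because the left side decreases and the right side increases.

**Theorem 4.1.** *Assume* (A), *with $d=2$, $D=\frac12(1-F_1)$, and $\rho<1/\sqrt2$. Put $s_\pm=(\sqrt{1-\rho^2}\pm\rho)/\sqrt2$. The following limits hold in probability.*

(i) *The empirical distribution of the numbers $1-2\sigma_j^2$ converges to the density*

$$\frac{\sqrt{4q(1-q)-\lambda^2}}{2\pi q(1-\lambda^2)},\qquad|\lambda|\le2\sqrt{q(1-q)} .$$

(ii) *The largest singular value converges to $s_+$.*

(iii) *If $\mathbb F=\mathbb C$, or if $\mathbb F=\mathbb R$ and $\rho\ge\rho_*$, then $\sigma_{R+1}\to s_-$. If $\mathbb F=\mathbb R$ and $\rho<\rho_*$, then*

$$\sigma_{R+1}^2\to\frac{(1-\mu)(\mu-2\rho^2)}{2(\mu-\rho^2)}<s_-^2 .$$

*Proof.* The density in (i) is the free compression of the uniform law on $\{-1,1\}$ [19], so (i) follows from Theorem 3.2. Part (iii) follows by substituting (1.1) and $m=2$ in (4.1).

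The lower bound in (ii) follows from (i). For the upper bound, note that $F_1=F_2$ on $\mathcal H_s$ and that $F_k$ fixes the ranges of $N_k$ and $\Omega_k$. Thus $DN=0$. Also $VDV=V/2$. So every nonzero vector in $\operatorname{ran}D$ makes an angle of at least $\pi/4$ with $\operatorname{ran}(1-Z)$. Every nonzero vector in $\operatorname{ran}Q$ makes an angle of at most $\arcsin\rho$ with that space. Hence $\|DQ\|\le\cos(\pi/4-\arcsin\rho)=s_+$, and Lemma 2.4 applies. □

*Example* 2. For $R\sim I_1I_2/2$, the nonzero singular values asymptotically fill $[\sin15^\circ,\sin75^\circ]$. The ratio of the largest to the smallest tends to $2+\sqrt3$.

*Remark* 1. Real and complex tensors have the same bulk and the same threshold, but not always the same gap. The difference comes from the vectors $\omega_k$. They are invariant under orthogonal changes of basis and have no unitary counterpart.

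### 4.2. The fourth-order case.

For the map $\Psi$ of Example 1, Theorem 3.1 gives a positive limiting gap for all $\rho<\sqrt3/2$, with

$$g(z)=\frac14\Big(\frac1z+\frac2{z+1}+\frac1{z+2}\Big).$$

It is noted in [11, Remark 3] that a third slice can be added to $\Psi$ without changing the kernel. The detector then becomes $\sum_{k=1}^3\frac12(1-F_k)$, which is twice a projection. Formula (4.1) with $m=4$ gives its gap over either field. The complex case is particularly simple.

**Corollary 4.2.** *Assume* (A), *with $d=3$, $\mathbb F=\mathbb C$, and all three slices. Then, in probability,*

$$\sigma_{R+1}^2\to\begin{cases}\frac32-2\rho,&0<\rho\le\frac12,\\[2pt] \frac12\big(\sqrt{3(1-\rho^2)}-\rho\big)^2,&\frac12\le\rho<\frac{\sqrt3}2 .\end{cases}$$

*For $\rho<1/2$ the gap lies strictly below the bulk.*

*Remark* 2. The third slice is algebraically redundant, but it improves the conditioning. For $\mathbb F=\mathbb C$ and $\rho=1/2$, the squared gap tends to about $0.309$ with two slices and to $1/2$ with three. In both cases $\|D\|=2$.

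## 5. Noise.

### 5.1. Stability of the kernel.

**Proposition 5.1.** *Scale $D$ so that $\|D\|=1$. Suppose that $\dim L=R$ and $\sigma=\sigma_{R+1}>0$. Let $\tilde L$ be an $R$-dimensional subspace whose projection satisfies $\|\tilde P-P\|\le\delta<\sigma/6$. Then the detecting map of $\tilde L$ has exactly $R$ singular values below $\sigma/2$. The projection $\tilde K$ onto the corresponding right singular subspace satisfies $\|\tilde K-K\|\le6\delta/\sigma$.*

*Proof.* The direct rotation from $L$ to $\tilde L$ is within $\sqrt2\,\delta$ of the identity [20]. Its tensor square is within $3\delta$ of the identity. So each singular value moves by less than $\sigma/2$.

Let $v\in\operatorname{ran}K$ be a unit vector, and put $\tilde v=(\tilde P\otimes\tilde P)v$. Then $|v-\tilde v|\le2\delta$, so $|D^{1/2}\tilde v|\le2\delta$. Therefore $|\tilde v-\tilde Kv|\le4\delta/\sigma$. Since $\sigma\le1$ and the two projections have equal rank, the claim follows. □

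Suppose that $\mathbf T$ is perturbed by a matrix whose norm is at most $\varepsilon<1$ times the smallest nonzero singular value of $\mathbf T$. Wedin's theorem [20] gives $\delta\le\varepsilon/(1-\varepsilon)$ for the dominant left singular subspace. Under the assumptions of Theorem 3.1, the kernel thus tolerates arbitrary noise of a fixed relative size, however large the tensor is.

### 5.2. First-order efficiency.

Let $\mathbb F=\mathbb R$, and suppose that we observe $\mathbf T+\varepsilon\mathbf W$, where $\mathbf W$ has independent standard Gaussian entries. We consider the following version of the algorithm.

1. Let $L_\varepsilon$ be the dominant $R$-dimensional left singular subspace, with projection $P_\varepsilon$.
2. Let $K_\varepsilon$ project onto the right singular subspace for the $R$ smallest singular values of the detecting map of $L_\varepsilon$.
3. Let $x_\varepsilon$ be the local maximizer of $|K_\varepsilon(x\otimes x)|$ near $x_1$, over unit vectors $x\in H$.
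4. Let $\hat x_\varepsilon$ be the unit rank-1 tensor nearest to $x_\varepsilon$.

Step 3 performs the simultaneous diagonalization by subspace fitting, with the criterion of [15]. The proof below shows that $\hat x_\varepsilon$ is, with high probability, well defined and smooth for small $\varepsilon$. A dot denotes the derivative at $\varepsilon=0$.

Put $\mathrm{MSE}=\mathbb E_{\mathbf W}|\dot{\hat x}|^2$. Let $\varepsilon^2\,\mathrm{CRB}$ be the Cramér–Rao bound on the mean squared error for $x_1$ when all factors are unknown.

**Theorem 5.2.** *Assume* (A), *$\mathbb F=\mathbb R$, and $\rho^2<1-1/m$. Put $\ell=I_1+\cdots+I_d$. With high probability, uniformly over all $\mathbf C$ of full column rank,*

$$\mathrm{MSE}=(1+o(1))\,\frac{\ell}{1-\rho}\,\big((\mathbf C^T\mathbf C)^{-1}\big)_{11},\qquad\mathrm{CRB}\ge(1-o(1))\,\frac{\ell}{1-\rho}\,\frac1{|C_1|^2}.$$

*Hence $\mathrm{MSE}/\mathrm{CRB}\le(1+o(1))/\sin^2\vartheta$, where $\vartheta$ is the angle between $C_1$ and the span of the other columns.*

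*Proof.* Write $x=x_1$. Let $\Theta$ project onto the tangent space at $x$ of the manifold of unit rank-1 tensors. Replace one factor $a=a_1^k$ of $x$ by $(1-aa^T)e$, where $e$ is a standard basis vector. This gives $\ell$ vectors $\tau$, and $\Theta=\sum_\tau\tau\tau^T$. Each $w=(x\otimes\tau+\tau\otimes x)/\sqrt2$ differs in $L^2$ by $O(I^{-1/2})$ from a tangent vector of section 2.3.

*Linearization.* First-order perturbation of a singular subspace gives

$$\zeta:=\dot Px=(1-P)\mathbf W\mathbf C(\mathbf C^T\mathbf C)^{-1}e_1 .$$

This vector is Gaussian with covariance $((\mathbf C^T\mathbf C)^{-1})_{11}(1-P)$.

Let $v_\varepsilon=K_\varepsilon(x\otimes x)$. Differentiate the identities $K_\varepsilon^2=K_\varepsilon$, $(P_\varepsilon\otimes P_\varepsilon)v_\varepsilon=v_\varepsilon$, and $(P_\varepsilon\otimes P_\varepsilon-K_\varepsilon)Dv_\varepsilon=0$. This yields

$$K\dot v=0,\qquad(1-P_1P_2)\dot v=x\otimes\zeta+\zeta\otimes x,\qquad QD\dot v=0 .$$

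With $A=QDQ$ on $\mathrm{Sym}^2H$ and its pseudoinverse $A^+$, we obtain

$$\dot v=(1-A^+D)(x\otimes\zeta+\zeta\otimes x).$$

Differentiating the stationarity condition of step 3 gives, for $y\perp x$,

$$\langle y,\dot x\rangle-2\langle x\otimes y,K(x\otimes\dot x)\rangle=\langle x\otimes y,\dot v\rangle .$$

Write this as $(1-B)\dot x=M\zeta$ on $x^\perp$, with $M=M(1-P)$. On $\mathcal G$ we have $K\le S/c$, so $\|B\|=O(\max_{r\ne1}\langle x_r,x\rangle^2)$. By (2.1) and a union bound, this is $o(1)$ with high probability. In particular, the maximum in step 3 is nondegenerate, and the implicit function theorem applies.

By Theorem 3.1, $\|M\|=O(1)$ with high probability. We have $\dot{\hat x}=\Theta(1-B)^{-1}M\zeta$. Removing $(1-B)^{-1}$ changes this matrix by $o(\sqrt\ell)$ in Frobenius norm. So the formula for MSE follows once we show that

$$\frac1\ell\sum_\tau|M^T\tau|^2\to\frac1{1-\rho}\quad\text{in probability}.\tag{5.1}$$

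*Evaluation in $\mathcal H$.* Choose a continuous function $\psi$ with $\psi(0)=0$ and $\psi(s)=1/s$ for $s\ge\lambda_*/2$. With high probability $A^+=\psi(A)$, so we may define $M$ using $\psi(A)$. Choose one $\tau$ for each $n$. Put $f=(1-D\psi(A))w$ and $\pi=xx^T\otimes1$. The definition of $M$ gives

$$x\otimes M^T\tau=\sqrt2\,(1-P_2)\pi f.\tag{5.2}$$

In $\mathcal H_s$ we have $A\psi(A)=Q$ and $Dw=0$. Hence $Qf=0$ and $\langle w,f\rangle=1$.

Take $u_0$ from (2.15), with $\alpha=\rho$. Let $\mathcal V$ be the closed span of the vectors $U\gamma_1\cdots U\gamma_ju_0$, where $j\ge0$ and all $\gamma_i\ne1$. Put $\mathcal Z=\bigoplus_{\gamma\ne1}\gamma\mathcal V$. The space

$$\operatorname{span}(w)\oplus\mathcal V\oplus\mathcal Z=\operatorname{span}(w,u_0)\oplus\mathcal Z\oplus U\mathcal Z$$

is invariant under $\Gamma$ and $Q$, so it contains $f$. The plane $\operatorname{span}(w,u_0)$ reduces $Q$. The conditions $Qf=0$ and $\langle w,f\rangle=1$ therefore force the component of $f$ in this plane to be $(1-Q)w/(1-\rho)$.

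We claim that $\pi$ annihilates the other components. By (2.8) and $\|\pi\mathbb E_1\|=n^{-1/2}$, we have $\pi=\pi\Pi_1$ on $\mathcal H$. Thus $\pi Z=0$. Since $\pi P_1=\pi$ and $KZ=0$, we also have $\pi QZ=P_2\pi Z=0$. By (2.14), $\pi U=0$, which proves the claim.

Using $Kw=0$, we conclude that $\pi f=(1-P_2)\pi w/(1-\rho)$. By (5.2),

$$\mathbb E\,\Big|M^T\tau-\frac{(1-P)\tau}{1-\rho}\Big|^2\to0 .$$

Apply (2.10) with $i=2$ to $x\otimes\tau$. This gives $\mathbb E|(1-P)\tau|^2\to1-\rho$, and (2.1) shows that $|(1-P)\tau|^2\to1-\rho$ in $L^1$. Both statements hold for every sequence of choices of $\tau$, hence uniformly in $\tau$. Averaging proves (5.1).

*The Cramér–Rao bound.* Revealing $x_2,\dots,x_R$ can only lower the bound. After $\mathbf C$ is eliminated, the information matrix for $x$ is then $\varepsilon^{-2}|C_1|^2\,\Theta(1-P)\Theta$ on $\operatorname{ran}\Theta$. This space has dimension $\ell-d$. By the Cauchy–Schwarz inequality,

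$$\mathrm{CRB}\ge\frac{(\ell-d)^2}{|C_1|^2\sum_\tau|(1-P)\tau|^2}=(1+o(1))\frac{\ell}{(1-\rho)|C_1|^2}.$$

Finally, $|C_1|^2((\mathbf C^T\mathbf C)^{-1})_{11}=1/\sin^2\vartheta$. □

*Remark* 3. The bound on the ratio does not depend on $\rho$ or on $D$. It tends to one when $\mathbf C$ has orthogonal columns. For Gaussian $\mathbf C$ with $J-R\to\infty$, it is asymptotic to $J/(J-R)$. So for $J\gg R$, least-squares refinement cannot improve the leading term of the error. This agrees with the observations in [11], although those experiments used small tensors and a different diagonalization method, and measured the error in the long factor.

## 6. Conclusion.

For large tensors with random short factors, the rank-1 detecting map has a gap independent of the dimensions at every rank ratio below the dimension-count threshold. We have found the limit of this gap for every order and every detector. It can lie strictly below the bulk: this happens for real third-order tensors when $\rho<\rho_*$, and for complex fourth-order tensors with three slices when $\rho<1/2$. For real tensors and to first order in the noise, the subspace-fitting version of the algorithm loses at most a factor determined by the long mode.

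These results are asymptotic and rely on assumption (A). They do not give the exact generic rank bound at a fixed size, and they do not cover smoothed or worst-case factors. Theorem 5.2 is local and does not address the convergence of an iteration for step 3.

## REFERENCES

[1] A. Ambainis, A. W. Harrow, and M. B. Hastings, *Random tensor theory: Extending random matrix theory to mixtures of random product states*, Comm. Math. Phys., 310 (2012), pp. 25–74.

[2] G. Aubrun, *Principal angles between random subspaces and polynomials in two free projections*, arXiv:2109.06535.

[3] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang, *Matrix concentration and equivalent operators on Fock spaces*, arXiv:2610.01982.

[4] S. Belinschi, B. Collins, and I. Nechita, *Laws of large numbers for eigenvectors and eigenvalues associated to random subspaces in a tensor product*, arXiv:1008.3099.

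[5] C. Beltrán, P. Breiding, and N. Vannieuwenhoven, *Pencil-based algorithms for tensor rank decomposition are not stable*, arXiv:1807.04159.

[6] A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan, *Smoothed analysis in unsupervised learning via decoupling*, arXiv:1811.12361.

[7] A. Bhaskara, E. Evert, A. Guo, T. Sinha, V. Srinivas, and A. Vijayaraghavan, *New tools for smoothed analysis: Least singular value bounds for random matrices with dependent entries*, arXiv:2405.01517.

[8] J.-F. Cardoso, *Super-symmetric decomposition of the fourth-order cumulant tensor. Blind identification of more sources than sensors*, in Proc. ICASSP, 1991, pp. 3109–3112.

[9] S. A. Cheema, E. R. Balda, Y. Cheng, M. Haardt, A. Weiss, and A. Yeredor, *First-order perturbation analysis of the SECSI framework for the approximate CP decomposition of 3-D noise-corrupted low-rank tensors*, arXiv:1710.06693.

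[10] J. Dastidar, T. Weicht, and A. S. Wein, *Improving the threshold for finding rank-1 matrices in a subspace*, arXiv:2504.17947.

[11] L. De Lathauwer, *A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 642–666.

[12] S. B. Hopkins, T. Schramm, and J. Shi, *A robust spectral algorithm for overcomplete tensor decomposition*, arXiv:2203.02790.

[13] T. Jiang and N. D. Sidiropoulos, *Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints*, IEEE Trans. Signal Process., 52 (2004), pp. 2625–2636.

[14] N. Johnston, B. Lovitz, and A. Vijayaraghavan, *Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond*, in Proc. FOCS, 2023.

[15] J. Kileel and J. M. Pereira, *Subspace power method for symmetric tensor decomposition*, arXiv:1912.04007.

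[16] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, Providence, RI, 2001.

[17] T. Ma, J. Shi, and D. Steurer, *Polynomial-time tensor decompositions with sum-of-squares*, arXiv:1610.01980.

[18] C. E. Mueller and F. B. Weissler, *Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the n-sphere*, J. Funct. Anal., 48 (1982), pp. 252–283.

[19] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press, Cambridge, UK, 2006.

[20] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, Boston, 1990.

[21] K. W. Wachter, *The limiting empirical measure of multiple discriminant ratios*, Ann. Statist., 8 (1980), pp. 937–957.
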